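# Minimal Exploration Sets for Constrained Assortment Learning Under the Markov Chain Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which collections of assortments a retailer must test to learn a Markov chain choice (MCC) model on $N$ products. Existing conditions are only sufficient, and under a display limit they call for order $N^2$ assortments. We give a necessary and sufficient condition. A collection identifies almost every MCC model if and only if each product lies in $N$ of its assortments, any $k$ of which differ in at least $k-1$ products. The condition can be checked in polynomial time, and it extends to a test for which untested assortments can be predicted. When at most $K$ products can be displayed, $(1+o(1))N^2/K$ assortments are necessary and sufficient. An explicit list of at most $N^2/K+N$ supports explore-then-commit learning, whereas no policy guarantees sublinear regret with fewer than $N(N-1)/K$. Finally, deciding whether a collection identifies *every* model is coNP-hard, and some totally unimodular constraints force every fixed exploration list to be exponentially long.

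**Keywords:** assortment planning • Markov chain choice model • identifiability • experimental design • online learning

## 1. Introduction

Retailers learn how customers substitute by changing what is on the shelf. Each new assortment must be approved and stocked, so the number of distinct assortments is a cost separate from the number of customers observed. Often the retailer also holds sales records for assortments that were never designed as experiments, and needs to know what those records determine.

The Markov chain choice (MCC) model of Blanchet et al. (2016) describes substitution among $N$ products by $N^2$ parameters. Li et al. (2025) learn it under assortment constraints with an algorithm called FastLinETC, which is "fast" because it tests only $O(N^2)$ assortments. Their Assumption 1 requires the feasible set to contain one particular list of assortments of two consecutive sizes. They also remark that estimation needs $\Omega(N)$ assortments.

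This work asks what the exact form of that assumption is. *Which lists of assortments identify the model, and how short can such a list be?*

The difficulty is that substitution paths are hidden. Each choice probability involves the inverse of a matrix that changes with the assortment, so identification asks whether a large rational system has a unique solution. Earlier work makes the system linear by comparing assortments that differ in one product, but an arbitrary list need not contain such a pair. We show that the answer nevertheless depends on a simple count.

### 1.1. Key Results and Contributions

Call a family of assortments *diverse* if any $k$ of its members differ in at least $k-1$ products.

i. **Characterization (Theorem 1).** A list identifies almost every MCC model exactly when each product lies in $N$ listed assortments that form a diverse family. Otherwise it identifies no model with positive parameters. For any list and almost every model, we also find the dimension of the set of consistent models and the untested assortments whose choice probabilities are determined.

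ii. **Shortest lists (Theorem 2).** With at most $K$ products on display, the minimum length is $(1+o(1))N^2/K$, uniformly in $K$. It equals $N^2/K$ when $K\ge3$ is a proper divisor of $N$. An explicit list of at most $N^2/K+N$ assortments identifies every model. For $N=100$ and $K=10$, this list has 1,100 assortments, the minimum is 1,000, and FastLinETC uses at least 8,556.

iii. **Online learning (Theorem 3).** The short list retains both regret guarantees of FastLinETC. Conversely, sublinear regret requires $N(N-1)/K$ distinct assortments, even for adaptive policies.

iv. **Worst-case models (Theorem 4).** Deciding whether a list identifies every model is coNP-hard. Under one totally unimodular constraint, a fixed exploration list must contain all $2^{(N-1)/2}$ feasible assortments, although $N^2$ suffice for almost every model.

### 1.2. Literature Review

**1.2.1. Parameter Estimation in MCC Models.** Blanchet et al. (2016) recover the parameters from the full assortment and the $N$ assortments that omit one product. Gupta and Hsu (2020) use $O(N^2)$ assortments of sizes $k$ and $k+1$, for any $2\le k\le N/2$. Their work is the closest to ours and supplies the list used by Li et al. (2025). Şimşek and Topaloglu (2018) fit the model to arbitrary lists by expectation-maximization, without an identification guarantee. We know of no earlier characterization of identifying lists.

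**1.2.2. Assortment Experiments.** Yu et al. (2026) show that $\Theta(\log N)$ assortments are necessary and sufficient to recover the nests of a nested logit model. Ahmadnejadsaein et al. (2026) characterize the experiments that permit vanishing worst-case regret for given revenues; in their setting the minimum number is $N-1$. Our main criterion concerns the choice model itself and does not involve revenues.

**1.2.3. Related Techniques.** Feldman and Topaloglu (2017) represent MCC choice probabilities as vertices of a polytope. We parametrize its facets by hitting probabilities, using classical identities for absorbing chains (Kemeny and Snell 1960). The combinatorial step uses a theorem on zero patterns of maximum distance separable (MDS) matrices (Dau et al. 2014, Lovett 2018, Yildiz and Hassibi 2018). The resulting criterion resembles Laman's (1970) count for generic rigidity. Our hardness proof borrows the idea of balanced sign patterns from Klee et al. (1984).

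### 1.3. Organization

Section 2 formulates the problem, and Section 3 gives the short list and its algorithm. Section 4 states and proves the main results. Section 5 treats worst-case models, and Section 6 concludes. Two routine estimates are proved in the appendices.

## 2. Problem Description and Model Formulation

### 2.1. The MCC Model

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, and let $0$ denote no purchase. A customer starts at state $i$ with probability $\lambda_i$. While at a product $i$ that is not offered, she moves to state $j$ with probability $\rho_{ij}$. She stops at the first offered product or at $0$. Self-loops do not affect her choice, so we set $\rho_{ii}=0$.

Write $\lambda=(\lambda_i)_{i\in\mathcal N}$, $\rho=(\rho_{ij})_{i,j\in\mathcal N}$, and $\theta=(\lambda,\rho)\in\mathbb R^{N^2}$. Let $\Theta$ be the set of parameters with $\lambda_0>0$ and with $\lambda_i,\rho_{i0}>0$ for all products $i$. Its interior $\Theta^\circ$ also requires $\rho_{ij}>0$ for $i\ne j$.

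Put $B=I-\rho^\top$. Under assortment $S$, the purchase probabilities $x=x_\theta(S)\in\mathbb R^N$ and the expected numbers $z$ of visits to unavailable products satisfy

$$x+Bz=\lambda,\qquad x_i=0\ \ (i\notin S),\qquad z_i=0\ \ (i\in S).\tag{1}$$

The solution is unique because every principal submatrix of $B$ is invertible. Product $i$ earns $r_i>0$. We write $r_{\max}=\max_i r_i$ and $r(S;\theta)=\sum_i r_ix_{\theta,i}(S)$.

### 2.2. Static Design Problem

A *design* is a family $\mathcal A$ of assortments, and $\mathcal A_j$ denotes its members that contain product $j$. Two parameters *agree on* $\mathcal A$ if they give the same purchase probabilities for every member. The design *identifies* $\theta$ if no other parameter in $\Theta$ agrees with $\theta$ on it. It *determines* $S$ at $\theta$ if every parameter that agrees with $\theta$ on $\mathcal A$ also agrees on $S$.

**Definition 1 (Diversity).** For a nonempty family $\mathcal G$, let $v(\mathcal G)$ be the number of products that belong to some but not all of its members. A family is *diverse* if each nonempty subfamily $\mathcal G$ satisfies $|\mathcal G|\le v(\mathcal G)+1$. The *rank* $\operatorname{rk}(\mathcal F)$ is the largest size of a diverse subfamily of $\mathcal F$.

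For example, the four assortments obtained by switching two products on and off have rank three. Since $j$ never varies within $\mathcal A_j$, we always have $\operatorname{rk}(\mathcal A_j)\le N$.

### 2.3. Online Problem

In each of $T$ periods, a policy offers an assortment from a feasible family $\mathscr S$ and observes one choice. Its *regret* is $T\max_{S\in\mathscr S}r(S;\theta)$ minus its expected revenue. A feasible assortment is $\alpha$-optimal if it earns at least $\alpha$ times this maximum. Following Li et al. (2025), the *$\alpha$-regret* uses the worst $\alpha$-optimal assortment as the benchmark instead.

## 3. CyclicETC Algorithm

### 3.1. Challenges and Overview

We first eliminate the hidden vector $z$ from (1). Let $D$ be the diagonal part of $B^{-1}$, and define

$$H=D^{-1}B^{-1},\qquad b=H\lambda,\qquad \ell_j(x)=b_j-\sum_{i\in\mathcal N}H_{ji}x_i.\tag{2}$$

When nothing is offered, $(B^{-1})_{ji}$ is the expected number of visits to $j$ from $i$. Hence $H_{ji}$ is the probability of ever reaching $j$ from $i$. In particular, the entries of $H$ and $b$ lie in $[0,1]$, $H_{jj}=1$, and $D_{jj}\ge1$.

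Equation (1) says that $z_j=D_{jj}\ell_j(x)$. Every assortment containing $j$ therefore gives an observable point on the hyperplane $\ell_j=0$, which has $N$ unknown coefficients. An assortment of size $K$ contributes to $K$ hyperplanes at once, and our design makes almost all of these contributions useful.

### 3.2. Description of CyclicETC

**3.2.1. Inputs and Initialization.** Fix $2\le K\le N$. Label the products by residues modulo $N$, and put $q=\lfloor N/K\rfloor$ and $J=\{0,\dots,K-2\}$. Here residue $0$ stands for product $N$. Define

$$P=\begin{cases}\{1,\dots,N-1\},&K=2,\\ \{tK-1:1\le t\le q\},&K\ge3,\ K\nmid N,\\ \{K-1\}\cup\{tK:1\le t<q\},&K\ge3,\ K\mid N.\end{cases}$$

The *cyclic design* $\mathcal C$ consists of all translates of $J$ and of the sets $J\cup\{k\}$, $k\in P$. It has at most $N(q+1)$ distinct members. For $K=2$ these are the singletons and pairs. For $K=N$ they form the design of Blanchet et al. (2016).

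The algorithm is given a compact set $\Theta_0\subset\Theta$ containing $\theta$, on which $\lambda_i\ge a>0$ and $\rho_{i0}\ge\eta>0$ for all products $i$. Assumption 2 of Li et al. (2025) provides such a set.

**3.2.2. Exploration and Exploitation.**

**Algorithm 1 (CyclicETC with sample size $n$).**

1. Offer each $S\in\mathcal C$ to $n$ customers and record the purchase frequencies $\hat x(S)$.
2. For each $j$, solve the linear program that minimizes $\max_{S\in\mathcal C_j}|\hat\ell_j(\hat x(S))|$ over functions $\hat\ell_j(x)=\hat b_j-\sum_i\hat H_{ji}x_i$ with $\hat b_j,\hat H_{ji}\in[0,1]$ and $\hat H_{jj}=1$.
3. Set $\hat\lambda=\hat H^{-1}\hat b$ and $\hat\rho_{ij}=-(\hat H^{-1})_{ji}/(\hat H^{-1})_{ii}$ for $i\ne j$. Let $\tilde\theta$ be a nearest point of $\Theta_0$ in the 1-norm, or any point of $\Theta_0$ if these expressions are undefined.
4. Solve the static problem at $\tilde\theta$, exactly or approximately, and offer the result to all remaining customers.

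## 4. Analysis of Exploration Sets

**Theorem 1 (Identifying Designs).** *There is a nonzero polynomial on $\mathbb R^{N^2}$ such that the following hold for every $\theta\in\Theta^\circ$ outside its zero set and every design $\mathcal A$.*

i. *The parameters in $\Theta^\circ$ that agree with $\theta$ on $\mathcal A$ form a manifold of dimension $N^2-\sum_j\operatorname{rk}(\mathcal A_j)$.*

ii. *$\mathcal A$ identifies $\theta$ if and only if $\operatorname{rk}(\mathcal A_j)=N$ for every $j$.*

iii. *$\mathcal A$ determines $S$ if and only if $\operatorname{rk}(\mathcal A_j\cup\{S\})=\operatorname{rk}(\mathcal A_j)$ for every $j\in S$.*

*If the condition in (ii) fails, $\mathcal A$ identifies no parameter of $\Theta^\circ$. The rank of a listed family is computable in polynomial time.*

We call the parameters covered by (i)–(iii) *generic*. Let $m(N,K)$ be the least size of a design that identifies them using assortments of size at most $K$.

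**Theorem 2 (Number of Assortments).** *Let $2\le K\le N$.*

i. *The cyclic design identifies every $\theta\in\Theta$, and $N^2/K\le m(N,K)\le N\lfloor N/K\rfloor+N$.*

ii. *$m(N,2)=N(N+1)/2$ and $m(N,N)=N+1$. If $K\ge3$ is a proper divisor of $N$, then $m(N,K)=N^2/K$.*

iii. *$m(N,K)=(1+O(N^{-1/5}))N^2/K$, uniformly in $K$.*

**Theorem 3 (Distinct Assortments and Regret).** *Let $\mathscr S=\{S:|S|\le K\}$ with $2\le K\le N$, and let $T\ge2$.*

i. *CyclicETC offers at most $N^2/K+N+1$ distinct assortments. With exact optimization and a suitable $n$, its regret is at most $Cr_{\max}T^{2/3}$. With $\gamma\alpha$-optimal assortments, $1<\gamma\le1/\alpha$, and a suitable $n$, its $\alpha$-regret is at most $Cr_{\max}(\alpha(\gamma-1))^{-2}\log T$. Here $C$ is polynomial in $N$, $1/a$, and $1/\eta$.*

ii. *Suppose $K<N$ and all $r_i=1$. Let $U\subset\Theta^\circ$ be a neighborhood of a parameter $\theta_0$ that is symmetric in the products. There is a neighborhood $U'$ of $\theta_0$ with the following property. If a policy has regret $o(T)$ at every point of $U$, then at every point of $U'$ it offers at least $N(N-1)/K$ distinct assortments with probability tending to one.*

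**Remark 1 (Parameter Counting).** Counting parameters suggests the total $N^2/K$. Theorem 1 is stronger, because it requires each product to appear $N$ times. Extra appearances of one product cannot compensate for missing appearances of another.

**Remark 2 (Two Assortment Sizes).** The design attaining $N^2/K$ uses only assortments of size $K$, so two sizes are generically unnecessary. However, a single size never identifies a multinomial logit model within the MCC class. With logit weights $w_i$ and no-purchase weight one, the affine equation $\sum_i x_i/w_i=K(1-\sum_i x_i)$ holds exactly at the assortments of size $K$. Proposition 1 below then rules out identification.

### 4.1. Proof Outline

Section 4.2 reduces identification to affine independence of purchase vectors. Section 4.3 shows that generic independence is the same as diversity. Section 4.4 analyzes the cyclic design, and Section 4.5 derives the regret bounds. Primes mark objects that belong to a second parameter $\theta'$.

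### 4.2. Linearization

**Lemma 1.** *For $\theta\in\Theta$, the vector $x_\theta(S)$ is the unique solution of the $N$ equations*

$$x_i=0\ \ (i\notin S),\qquad \ell_j(x)=0\ \ (j\in S).\tag{3}$$

*The map $\theta\mapsto(b,H)$ is injective on $\Theta$. It is a diffeomorphism from $\Theta^\circ$ onto an open subset of $\{(b,H):H_{jj}=1\text{ for all }j\}$.*

**Proof.** The substitution $z=B^{-1}(\lambda-x)=D\ell(x)$ shows that (1) and (3) are equivalent. Since $H^{-1}=BD$ and $B$ has unit diagonal, we recover the parameter by

$$D=\operatorname{diag}(H^{-1}),\qquad B=H^{-1}D^{-1},\qquad \lambda=H^{-1}b.$$

These formulas are smooth on an open domain. Suppose they send a pair $(b,H)$ with unit diagonal to some $\theta\in\Theta^\circ$. Then $B^{-1}=DH$ has diagonal part $D$, so (2) sends $\theta$ back to $(b,H)$. The image of $\Theta^\circ$ is thus its preimage under these formulas, which is open. □

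So at an interior parameter, each hyperplane can be moved slightly while the others stay fixed. Let $E_j$ be the $N$-dimensional space of affine functions $f(x)=\bar c+\sum_{i\ne j}c_ix_i$. Define

$$V_j=\{f\in E_j:f(x_\theta(S))=0\text{ for all }S\in\mathcal A_j\},$$

$$\operatorname{rank}_\theta(\mathcal F)=\dim\operatorname{span}\{(1,x_\theta(S)):S\in\mathcal F\}.$$

The affine functions that vanish at the purchase vectors of $\mathcal A_j$ form the space $V_j\oplus\mathbb R\ell_j$. Hence $\dim V_j=N-\operatorname{rank}_\theta(\mathcal A_j)$.

**Proposition 1.** *Parameters $\theta,\theta'\in\Theta$ agree on $\mathcal A$ if and only if $\ell'_j-\ell_j\in V_j$ for every $j$. In particular, $\mathcal A$ identifies $\theta$ if every $V_j$ is zero. For every $\theta\in\Theta^\circ$, statements (i)–(iii) of Theorem 1 hold with $\operatorname{rank}_\theta$ in place of $\operatorname{rk}$.*

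**Proof.** By (3), $x_{\theta'}(S)=x_\theta(S)$ exactly when $(\ell'_j-\ell_j)(x_\theta(S))=0$ for all $j\in S$. Since $\ell'_j-\ell_j\in E_j$, the first claim follows, and injectivity gives the second.

Now let $\theta\in\Theta^\circ$. By Lemma 1, the agreeing parameters in $\Theta^\circ$ correspond to a nonempty relatively open subset of $\prod_j(\ell_j+V_j)$. This gives (i) and (ii). It also shows that $S$ is determined exactly when, for each $j\in S$, every function in $V_j$ vanishes at $x_\theta(S)$. That is the rank condition in (iii). □

**Lemma 2.** *Fix $S$ and $\theta,\theta'\in\Theta$. Let $(x,z)$ solve (1) at $\theta$, and let $g_i$ be the expected revenue under $\theta'$ from a customer who starts at $i$. Then*

$$r(S;\theta')-r(S;\theta)=\sum_{j\in S}(g-\rho'g)_j\,D'_{jj}\,\ell'_j(x).\tag{4}$$

*If all $\rho_{i0}\ge\eta$, then $|r(S;\theta')-r(S;\theta)|\le r_{\max}\|\theta'-\theta\|_1/\eta$.*

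**Proof.** We have $g_i=r_i$ on $S$, so the revenue difference equals $g^\top(\lambda'-x)$. Also, $B'^\top g=g-\rho'g$ vanishes outside $S$. Substituting $\lambda'-x=B'D'\ell'(x)$ gives (4).

Substituting $x=\lambda-Bz$ instead, and using $g^\top B'z=0$, gives $g^\top(\lambda'-\lambda)+z^\top(\rho'-\rho)g$. The bound follows from $0\le g_i\le r_{\max}$ and $0\le z_i\le1/\eta$. □

### 4.3. Generic Rank and Proof of Theorem 1

We use the following result, known as the GM-MDS theorem. It was conjectured by Dau et al. (2014) and also proved by Yildiz and Hassibi (2018). Only the case of a large field is needed, which was known earlier.

**Lemma 3 (Theorem 1.2 in Lovett 2018, over $\mathbb R$).** *Let $k\le n$. Suppose $Z_1,\dots,Z_k\subseteq\{1,\dots,n\}$ satisfy $|L|+|\bigcap_{s\in L}Z_s|\le k$ for every nonempty $L\subseteq\{1,\dots,k\}$. Then there is a real $k\times n$ matrix $M$, with all $k\times k$ minors nonzero, such that $M_{si}=0$ whenever $i\in Z_s$.*

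**Lemma 4.** *For every family $\mathcal F$ and every $\theta\in\Theta$, $\operatorname{rank}_\theta(\mathcal F)\le\operatorname{rk}(\mathcal F)$. Outside the zero set of one nonzero polynomial, equality holds for all $\mathcal F$.*

**Proof.** The members of a nonempty family $\mathcal G$ share $N-v(\mathcal G)$ of the independent equations (3). Their purchase vectors therefore lie in an affine space of dimension $v(\mathcal G)$. So any family with affinely independent purchase vectors is diverse, which proves the inequality.

Conversely, let $S_1,\dots,S_m$ be diverse, so that $m\le N+1$.

*Step 1: A zero pattern.* Label $2N+1$ columns by $t,x_1,\dots,x_N,z_1,\dots,z_N$. Put

$$Z_s=\{x_i:i\notin S_s\}\cup\{z_i:i\in S_s\}\quad(s\le m),\qquad Z_s=\varnothing\quad(m<s\le N+1).$$

For nonempty $L\subseteq\{1,\dots,m\}$, diversity gives

$$\Big|\bigcap_{s\in L}Z_s\Big|=N-v(\{S_s:s\in L\})\le N+1-|L|.$$

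For every other nonempty $L$ the intersection is empty. Lemma 3 with $k=N+1$ supplies a matrix $M$ with this zero pattern.

*Step 2: A formal parameter.* The columns $t,z_1,\dots,z_N$ of $M$ form a basis. Hence there are $\lambda\in\mathbb R^N$ and $B\in\mathbb R^{N\times N}$ such that every row $(t,x,z)$ satisfies $x=t\lambda-Bz$.

For $R\subseteq\mathcal N$, consider the minor on the columns $t$, $(x_i)_{i\in R}$, and $(z_i)_{i\notin R}$. It is a nonzero multiple of $\det B_{RR}$, so all principal minors of $B$ are nonzero. By rescaling the $z$ columns, we may assume that $B_{ii}=1$.

System (1) is now uniquely solvable at the point $(\lambda,I-B^\top)\in\mathbb R^{N^2}$, whose entries need not be probabilities. Because of its zeros, row $s\le m$ is a multiple of $(1,x(S_s),z(S_s))$ at this point. The rows are independent, and $z=B^{-1}(t\lambda-x)$ is linear in $(t,x)$. Hence the vectors $(1,x(S_s))$ are independent there.

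*Step 3: Valid parameters.* Some $m\times m$ minor of these vectors is thus a rational function of $\theta$ that is not identically zero. Its denominator can be taken to be a product of principal minors of $B$, which do not vanish on $\Theta$. Independence therefore holds wherever its numerator is nonzero. Multiply these numerators over the finitely many diverse families. □

**Proof of Theorem 1.** Proposition 1 and Lemma 4 give every claim except the running time.

By Lemma 4, the diverse families are the independent sets of a linear matroid, so the greedy algorithm computes the rank. It remains to test diversity. If $S\in\mathcal G$, the products that vary in $\mathcal G$ are those in $\bigcup_{S'\in\mathcal G}(S\triangle S')$. By Hall's theorem, $\mathcal F$ is diverse exactly when, for each $S\in\mathcal F$, the sets $S\triangle S'$ with $S'\in\mathcal F\setminus\{S\}$ have distinct representatives. This requires $|\mathcal F|$ bipartite matchings. □

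### 4.4. Stability of the Cyclic Design and Proof of Theorem 2

By rotation, it suffices to study the members that contain residue $0$. Put $W=\{-K+1,\dots,K-1\}$ and $Q_k=\{k-K+2,\dots,k\}$ for $k\in P$. Call a residue a *gap* if it lies outside $W\cup\bigcup_{k\in P}Q_k$. We need two facts.

**(F1)** *If $u\ne0$ is not a gap, some translate $S$ of $J$ satisfies $0\in S\subseteq W$, $u\notin S$, and $S\cup\{u\}\in\mathcal C$.*

For $u\in Q_k$, take $S=J+u-k$. This covers $1\le u\le K-1$, because $K-1\in P$. For $-K+1\le u\le-1$, take $S=J+u+1$.

**(F2)** *Each gap lies in a member of size $K$ that contains $0$ and no other gap.*

For $K=2$ there are no gaps. For $K\ge3$, the translate $(J\cup\{k\})-k$ equals $\{0\}\cup(-Q_k)$, and there are two cases.

- If $N=qK+s$ with $0<s<K$, the gaps are $tK$ for $1\le t<q$. Here $N-tK\in Q_{(q-t+1)K-1}$.
- If $N=qK$, the gaps are $tK+1$ for $1\le t\le q-2$. Here $N-tK-1\in Q_{(q-t)K}$, because $K\ge3$.

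In both cases the gaps are at least $K$ apart, so the $K-1$ consecutive residues $-Q_k$ contain at most one.

**Lemma 5.** *Suppose $\lambda_i\ge a$ and $\rho_{i0}\ge\eta$ for all products $i$. If $f\in E_j$ satisfies $|f(x_\theta(S))|\le\varepsilon$ for all $S\in\mathcal C_j$, then every coefficient of $f$ has absolute value at most $6\varepsilon/(a^2\eta)$.*

**Proof.** Take $j$ to be residue $0$, and write $f=\bar c+\sum_ic_ix_i$ with $c_j=0$. For $u\notin S$, the Markov property gives the identity used by Gupta and Hsu (2020):

$$x(S\cup\{u\})-x(S)=x_u(S\cup\{u\})\,(e_u-y).$$

Here $e_u$ is a unit vector, and $y$ is the purchase vector under $S$ of a customer who starts at $u$. We have $x_u(S\cup\{u\})\ge a$ and $\|y\|_1\le1-\eta$.

Let $\mu$ be the largest $|c_u|$ over residues that are not gaps. Applying the identity to the pairs in (F1) gives $\mu\le2\varepsilon/a+(1-\eta)\mu$, so $\mu\le2\varepsilon/(a\eta)$. Evaluating $f$ at $x(J)$ gives $|\bar c|\le\varepsilon+\mu$. For a gap $u$, (F2) gives

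$$a|c_u|\le\varepsilon+|\bar c|+\mu\le6\varepsilon/(a\eta).\qquad\square$$

**Proof of Theorem 2.** (i) Lemma 5 with $\varepsilon=0$ shows that every $V_j$ is zero, at every $\theta\in\Theta$. For the lower bound, Theorem 1 gives $K|\mathcal A|\ge\sum_j|\mathcal A_j|\ge N^2$.

(ii) A product lies in exactly $N$ assortments of size at most two, so for $K=2$ all singletons and pairs are needed. For $K=N$, a design with $N$ distinct members cannot contain every product $N$ times. The cyclic design attains both bounds.

Now let $N=qK$ with $q\ge2$ and $K\ge3$, and delete the translates of $J$ from $\mathcal C$. The remaining $qN$ sets are distinct, because each has a unique maximal run of at least two consecutive residues, which fixes its translation. So each product lies in exactly $N$ of them. Let $\mathcal F$ consist of those containing residue $0$. We show that $\mathcal F$ is diverse.

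Suppose $c\in\mathbb R^N$ has $c_0=0$ and $\sum_{i\in S}c_i=0$ for all $S\in\mathcal F$. For $1\le u\le K-1$, the set $\{u-K+1,\dots,u-1\}$ becomes a member of $\mathcal F$ upon adding any one of $u-K$, $u$, and $u+1$. Thus $c_{u-K}=c_u=c_{u+1}$. The member $\{0,\dots,K-1\}$ then forces $c=0$ on $W$. Facts (F1) and (F2) force $c=0$ everywhere.

Consequently, the $N$ incidence vectors of $\mathcal F$ have rank at least $N-1$. Those of any subfamily $\mathcal G$ have rank at least $|\mathcal G|-1$. If $|\mathcal G|\ge2$, their $v(\mathcal G)$ varying coordinates have a constant positive sum. The constant coordinates are then linear functions of the varying ones, so the rank is at most $v(\mathcal G)$. Hence $|\mathcal G|\le v(\mathcal G)+1$, and Theorem 1 applies.

(iii) For $K\le\sqrt N$, use (i). Appendix A treats larger $K$ with random designs. □

### 4.5. Proof of Theorem 3

**4.5.1. Regret of CyclicETC.** Put $m=|\mathcal C|$ and $\varepsilon=\max_{S\in\mathcal C}\|\hat x(S)-x_\theta(S)\|_1$. Appendix B derives from Lemmas 2 and 5 that

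$$\max_S|r(S;\tilde\theta)-r(S;\theta)|\le r_{\max}\Lambda\varepsilon,\qquad \Lambda=\frac{1344N^2}{a^2\eta^4}.\tag{5}$$

Exploration costs at most $r_{\max}mn$, which also covers the case $mn\ge T$.

For exact optimization, the Cauchy–Schwarz inequality gives $\mathbb E\varepsilon\le m\sqrt{K/n}$. The regret is therefore at most $r_{\max}(mn+2T\Lambda m\sqrt{K/n})$. Take $n=\lceil T^{2/3}\rceil$.

For approximate optimization, put $\varepsilon_0=\alpha(\gamma-1)a/(2\Lambda)$ and $n=\lceil K^2\log T/(2\varepsilon_0^2)\rceil$. Hoeffding's inequality gives $\mathbb P(\varepsilon>\varepsilon_0)\le2mK/T$. The optimal revenue $r^*$ is at least $ar_{\max}$, because singletons are feasible. When $\varepsilon\le\varepsilon_0$, the committed assortment earns at least

$$\gamma\alpha r^*-2r_{\max}\Lambda\varepsilon_0\ge\alpha r^*.$$

So the $\alpha$-regret is at most $r_{\max}(mn+2mK)$. This proves (i). □

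**4.5.2. Lower Bound for Adaptive Policies.** At $\theta_0$, all assortments of size $K$ have the same revenue, and their purchase vectors are a common multiple of their incidence vectors.

Fix $j$. Suppose $f\in E_j$ vanishes at these vectors for all assortments of size $K$ that contain $j$. Because $2\le K<N$, exchanging two products shows that all $c_i$ with $i\ne j$ are equal. These functions therefore form a line. Let $E_j^*$ be a complementary hyperplane in $E_j$, and fix a norm on $E_j$.

By compactness, continuity, and Lemma 1, there are constants $\kappa,\delta,\eta_0>0$ and a neighborhood $U'$ of $\theta_0$ such that, for all $\theta\in U'$, all $j$, and all unit $f\in E_j^*$:

- some $S^*\ni j$ of size $K$ has $|f(x_\theta(S^*))|\ge\kappa$;
- replacing $\ell_j$ by $\ell_j+\delta f$ gives a parameter $\theta'\in U$ with $\rho'_{j0}\ge\eta_0$.

Put $\Delta=\kappa\delta\eta_0/2$. Shrink $U'$ so that, at each of its points, the revenues of assortments of size $K$ differ by at most $\Delta$.

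Now fix $\theta\in U'$ and $\mathcal A\subseteq\mathscr S$ with $|\mathcal A|<N(N-1)/K$. Some product $j$ has $|\mathcal A_j|\le N-2$. Then $\dim V_j\ge2$, so $V_j\cap E_j^*$ contains a unit $f$. Choose its sign and $S^*$ so that $f(x_\theta(S^*))\ge\kappa$.

The resulting $\theta'$ agrees with $\theta$ on $\mathcal A$. In (4), only the term for $j$ is nonzero, and $(g-\rho'g)_j\ge\rho'_{j0}$. Hence $r(S^*;\theta')\ge r(S^*;\theta)+2\Delta$.

With unit revenues, adding products cannot lower revenue. Each member of $\mathcal A$ therefore earns at most $r(S^*;\theta)+\Delta$, and so it loses at least $\Delta$ per period under $\theta'$.

The event that all $T$ offers lie in $\mathcal A$ has the same probability under $\theta$ and $\theta'$. Regret $o(T)$ at $\theta'$ forces this probability to tend to zero. A union bound over the finitely many designs $\mathcal A$ proves (ii). □

## 5. Gap Between Generic and Worst-Case Identification

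Under a cardinality constraint, covering every model costs at most $N$ more assortments than covering generic models. For general designs and constraints, the two requirements are far apart.

**Theorem 4.**

i. *It is coNP-hard to decide whether a given design identifies every $\theta\in\Theta^\circ$.*

ii. *Every feasible family $\mathscr S$ contains a design of size at most $N^2$ that determines all of $\mathscr S$ at every generic parameter.*

iii. *For odd $N\ge3$, there are revenues in $\{1,2\}$ and a totally unimodular constraint with $|\mathscr S|=2^{(N-1)/2}$ such that the following holds. For each $\mathcal A\subsetneq\mathscr S$, there are two parameters in $\Theta^\circ$ over which every policy that explores within $\mathcal A$ and then commits has worst-case regret $\Omega(T)$.*

**Proof of (i).** We first show that any ranks attained in $\Theta$ are also attained in $\Theta^\circ$. Given $\theta\in\Theta$, let a customer who reaches no purchase restart with probability $1/2$. After self-loops are removed, this is a model in $\Theta^\circ$ with purchase vectors $x'=2x/(1+\sum_ix_i)$. The vector $(1,x')$ is proportional to $(1+\sum_ix_i,\,2x)$, an invertible linear image of $(1,x)$. So all ranks are preserved. By Proposition 1, a design fails to identify some parameter in $\Theta^\circ$ exactly when some $V_j$ is nonzero at some $\theta\in\Theta$.

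We reduce from Set Splitting with sets of size two or three, which is NP-complete (Lovász 1973). The problem asks for signs on the elements such that every given set contains both signs. Add a copy $\bar u$ of each element $u$. Let $\mathcal E$ consist of the given sets, all pairs $\{u,\bar u\}$, and all triples $\{u,w,\bar w\}$ for distinct original elements $u,w$. Then $\mathcal E$ can be split exactly when the original instance can.

The products are the elements, their copies, one product $p_e$ for each $e\in\mathcal E$, and a product $*$. The design consists of all singletons and pairs that avoid $*$, together with

$$\{*\},\qquad\{*,p_e\},\qquad S_e=\{*\}\cup e\cup\{p_{e'}:e'\ne e\}\qquad(e\in\mathcal E).$$

For $j\ne*$, the sets $\{j\}$ and $\{j,i\}$, followed by any member containing $j$ and $*$, force $V_j=0$ at every parameter. A function $f=\bar c+\sum_{i\ne *}c_ix_i$ lies in $V_*$ exactly when $\bar c=0$, all $c_{p_e}=0$, and

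$$\sum_{i\in e}c_i\,x_i(S_e)=0\qquad(e\in\mathcal E).\tag{6}$$

Suppose such an $f$ is nonzero. The weights in (6) are positive, so on each $e$ the coefficients either all vanish or include both signs. The pairs show that $c_u\ne0$ for some original element $u$. The triples $\{u,w,\bar w\}$ and the pairs then show that all elements and copies have nonzero coefficients. Their signs split $\mathcal E$.

Conversely, let signs $c_i=\pm1$ split $\mathcal E$. Give each $p_e$ arrival probability $2\beta$ and every other product arrival probability $\beta$, for a small $\beta>0$. For each triple $e$, let $p_e$ move with probability $1/2$ to the member of $e$ that has the minority sign. Send all remaining transition probability to no purchase. Under $S_e$, that member sells with probability $2\beta$, and the other members of $e$ sell with probability $\beta$. For a pair $e$, both members sell with probability $\beta$. So (6) holds and $V_*\ne0$. □

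**Proof of (ii).** Take the union over $j$ of a largest diverse subfamily of $\mathscr S_j$, and apply Theorem 1(iii). □

**Proof of (iii).** Let $N=2n+1$, with products $*$ and $t^+,t^-$ for $1\le t\le n$. Product $*$ must be offered, and each pair $t^+,t^-$ is offered together or not at all. The rows of these equality constraints have disjoint supports and nonzero entries $\pm1$, so the constraint is totally unimodular. Set $r_*=2$ and all other revenues to $1$. Fix $S^*\in\mathscr S\setminus\mathcal A$.

*Step 1: A parameter that isolates $S^*$.* Start from $\lambda_i=1/(N+1)$ and $\rho_{ij}=1/N$ for $j\ne i$, including $j=0$. For signs $\sigma,\tau$, add $\tau\beta_t/2$ to $\lambda_{t^\tau}$. For $s<t$, add $\sigma\tau w_{st}/2$ to $\rho_{s^\sigma t^\tau}$. These changes preserve total probabilities, so small $\beta_t$ and $w_{st}$ give a parameter $\theta\in\Theta^\circ$.

For $S\in\mathscr S$, let $u_t(S)$ indicate that pair $t$ is absent, and put $d_t(S)=z_{t^+}(S)-z_{t^-}(S)$. Subtracting the two balance equations gives

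$$(1+1/N)\,d_t=u_t\Big(\beta_t+\sum_{s<t}w_{st}d_s\Big).\tag{7}$$

Let $F_t(S)$ indicate that $S$ coincides with $S^*$ on the first $t$ pairs, so that $F_0=1$. We choose the parameters inductively to make $F_t$ an affine function of $d_1,\dots,d_t$.

Given such an expression for $F_{t-1}$, take $(\beta_t,(w_{st})_{s<t})$ to be a small positive multiple of its coefficients. By (7), this leaves $d_1,\dots,d_{t-1}$ unchanged and makes $d_t$ a positive multiple of $u_tF_{t-1}$. Since $F_t$ is either $u_tF_{t-1}$ or $F_{t-1}-u_tF_{t-1}$, the induction continues.

Thus $F_n$ is an affine function of $z$, and hence of $x$. Adding a multiple of $\ell_*$ removes $x_*$. We obtain $f\in E_*$ with $f(x_\theta(S))=\mathbb 1\{S=S^*\}$ for all $S\in\mathscr S$.

*Step 2: Two indistinguishable models.* At $\theta$, every $i\ne*$ satisfies $r_i=\sum_j\rho_{ij}r_j$. A customer who starts at $i$ therefore yields expected revenue $r_i$ under every feasible assortment, so all feasible assortments tie.

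Replace $\ell_*$ by $\ell_*\pm\delta f$ for a small $\delta>0$. By Lemma 1, this gives parameters $\theta_\pm\in\Theta^\circ$, which agree with $\theta$ on $\mathscr S\setminus\{S^*\}$. In (4), $(g-\rho'g)_*\ge2\rho'_{*0}>0$. Hence $S^*$ is the unique best assortment under $\theta_+$ and the unique worst under $\theta_-$.

A policy that explores within $\mathcal A$ and then commits has the same distribution of offers under both parameters. Each offer loses a fixed positive amount under one of them. The two regrets therefore sum to $\Omega(T)$. □

## 6. Conclusion

Whether a list of assortments identifies a generic MCC model can be decided by counting, one product at a time, how its members differ. Under a display limit $K$, about $N^2/K$ assortments are needed to identify the model, and no-regret learning needs the same number up to an additive $O(N)$. Under general constraints, a short list fixed in advance works for almost every model but can fail in the worst case.

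Two questions remain open. First, we have not found the exact value of $m(N,K)$ for all $K$ that do not divide $N$, and it may usually equal $\lceil N^2/K\rceil$. Second, our necessary conditions assume that no transition between distinct products is known to vanish. Known zeros couple the hyperplanes $\ell_j$ and call for a different criterion.

## Appendix A. Random Designs

**Proposition A.1.** *Draw assortments independently, including each product independently with probability $p$, where $\min\{p,1-p\}\ge8\log N/N$. With probability at least $1-3/N$, the list identifies generic parameters as soon as every product has appeared $N$ times.*

**Proof.** Fix $j$ and consider the first $N$ draws that contain it. If they are not distinct and diverse, then for some $1\le s\le N-1$ there are $s+1$ draws that agree on $N-s$ of the other products.

Put $k=\min\{s,N-s\}$. The number of choices of these draws and products is $\binom N{s+1}\binom{N-1}{N-s}\le N^{2k}$. Each choice gives agreement with probability

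$$\big(p^{s+1}+(1-p)^{s+1}\big)^{N-s}\le e^{-\min\{p,1-p\}\,s(N-s)}\le N^{-4k}.$$

The failure probability for $j$ is at most $2\sum_{k\ge1}N^{-2k}\le3/N^2$. Sum over $j$ and apply Theorem 1. □

To complete Theorem 2(iii), let $K>\sqrt N$ with $N$ large. Put $\varepsilon=N^{-1/5}$ and $p=(1-\varepsilon)K/N$, and draw $\lceil(1+\varepsilon)N/p\rceil$ assortments. By Chernoff bounds, a given draw exceeds size $K$ with probability $e^{-\Omega(N^{1/10})}$. A given product appears fewer than $N$ times with probability $e^{-\Omega(N^{3/5})}$. By a union bound and Proposition A.1, the list is feasible and identifying with probability tending to one. Its length is $(1+O(\varepsilon))N^2/K$. □

## Appendix B. Proof of Inequality (5)

The true $\ell_j$ is feasible in Step 2 of Algorithm 1 and has objective value at most $\varepsilon$. Hence $|(\hat\ell_j-\ell_j)(x_\theta(S))|\le2\varepsilon$ for all $S\in\mathcal C_j$. By Lemma 5, every entry of $\hat b-b$ and $\hat H-H$ has absolute value at most $\delta=12\varepsilon/(a^2\eta)$.

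We use the matrix norm induced by the 1-norm. Since $H^{-1}=BD$ and $D_{ii}\le1/\eta$, we have $\|H^{-1}\|\le2/\eta$. Suppose first that $N\delta\le\eta^2/16$. Then $\hat H$ is invertible, $\|\hat H^{-1}\|\le4/\eta$, and

$$\|\hat H^{-1}-H^{-1}\|\le\xi:=8N\delta/\eta^2\le1/2.$$

The identity $\hat\lambda-\lambda=\hat H^{-1}(\hat b-b+(H-\hat H)\lambda)$ gives $\|\hat\lambda-\lambda\|_1\le\xi$.

The diagonal entries of $\hat H^{-1}$ are at least $1/2$, and the columns of $B$ have norm at most $2$. Dividing a column of $\hat H^{-1}$ by its diagonal entry therefore recovers the corresponding column of $B$ with error at most $2(\xi+2\xi)=6\xi$. The total parameter error is at most $7N\xi$, and projection onto $\Theta_0$ at most doubles it. So

$$\|\tilde\theta-\theta\|_1\le112N^2\delta/\eta^2.$$

If instead $N\delta>\eta^2/16$, the right side exceeds $7N$. The bound then holds because $\Theta$ has diameter at most $2(N+1)$. Lemma 2 now gives (5). □

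## References

Ahmadnejadsaein M, Bennouna A, El Housni O (2026) The value of experiments in assortment optimization. arXiv:2610.40557.

Blanchet J, Gallego G, Goyal V (2016) A Markov chain approximation to choice modeling. *Oper. Res.* 64(4):886–905.

Dau SH, Song W, Yuen C (2014) On the existence of MDS codes over small fields with constrained generator matrices. *Proc. IEEE Internat. Sympos. Inform. Theory*, 1787–1791.

Feldman JB, Topaloglu H (2017) Revenue management under the Markov chain choice model. *Oper. Res.* 65(5):1322–1342.

Gupta A, Hsu D (2020) Parameter identification in Markov chain choice models. *Theoret. Comput. Sci.* 808:99–107.

Kemeny JG, Snell JL (1960) *Finite Markov Chains* (Van Nostrand, Princeton, NJ).

Klee V, Ladner R, Manber R (1984) Signsolvability revisited. *Linear Algebra Appl.* 59:131–157.

Laman G (1970) On graphs and rigidity of plane skeletal structures. *J. Engrg. Math.* 4:331–340.

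Li S, Luo Q, Huang Z, Shi C (2025) Online learning for constrained assortment optimization under Markov chain choice model. *Oper. Res.* 73(1):109–138.

Lovász L (1973) Coverings and colorings of hypergraphs. *Proc. 4th Southeastern Conf. Combinatorics, Graph Theory, and Computing*, 3–12.

Lovett S (2018) MDS matrices over small fields: A proof of the GM-MDS conjecture. arXiv:1803.02523.

Şimşek AS, Topaloglu H (2018) An expectation-maximization algorithm to estimate the parameters of the Markov chain choice model. *Oper. Res.* 66(3):748–760.

Yildiz H, Hassibi B (2018) Optimum linear codes with support constraints over small fields. arXiv:1803.03752.

Yu X, Ma W, Zhao M (2026) Experimental assortments for choice estimation and nest identification. arXiv:2602.16137.
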